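# Dynamic Allocation Indices for Parallel Machines: a Loss which Does Not Grow with the Load

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Jobs arrive in a Poisson stream and are processed pre-emptively, in discrete time, by $k$ machines. Each job is an observable Markov chain on a countable set, with finite mean processing time. We modify the dynamic allocation index policy on one machine, in a way which depends on the arrival rate and the law of the jobs. At every load below one, the mean number of jobs present is then within $Ck(\log k)^2$ of the least stationary mean attainable, even by a single machine $k$ times as fast. The constant $C$ is absolute. The index policy itself satisfies no such bound, even for two machines and geometric processing times.

*Keywords*: DYNAMIC ALLOCATION INDICES; STOCHASTIC SCHEDULING; PARALLEL MACHINES; HEAVY TRAFFIC; RESOURCE POOLING

## 1. INTRODUCTION

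*A scheduling problem with several machines*

There are $k\ge2$ identical machines. In each time unit, or *slot*, at most $k$ different jobs receive one unit of processing each. A Poisson number of new jobs, with mean $\lambda$, then arrives. Jobs are independent and identically distributed, and processing a job may reveal something about the time it still needs. Switching is free. We wish to minimize the long-run mean number of jobs present or, equivalently, the mean flow-time.

For one machine with Poisson arrivals it is optimal to process the job with the largest dynamic allocation index, or DAI (Nash, 1973). For several machines and no arrivals the DAI policy is optimal in special cases, including exponential processing times (Weiss and Pinedo, 1980). Replying to the discussion of his paper, Gittins (1979) conjectured that such results would survive the introduction of Poisson arrivals. Grosof and Hurtado-Lange (2025) have shown that exact optimality fails when processing times are known. The question which remains is how near to the optimum an explicit policy can be guaranteed to come.

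The usual comparison is with one machine of speed $k$. Glazebrook and Niño-Mora (2001) bounded the loss for finitely many exponential classes, in terms of the class parameters. For general distributions at load $\rho$, the loss of the DAI policy is at most

$$Ck\log\{1/(1-\rho)\}.$$

This comes from work in continuous time by Grosof *et al.* (2018), Scully *et al.* (2020) and Scully (2022). Hong and Scully (2024) extend it to renewal arrivals, and Xie *et al.* (2026) obtain heavy-traffic optimality for more general service constraints. We know of no earlier bound, for any policy, which is free of both the load and the distribution, even when $k=2$ and processing times are known.

The aim of this paper is to prove such a bound. Sections 2 and 4 put into discrete time two tools from the papers just cited: an integral formula for the number of jobs, and a work decomposition. Keeping a stock of work to prevent idleness is also a familiar idea in heavy-traffic control (Kelly and Laws, 1993; Bell and Williams, 2001). What is new is the policy of Section 5, which decides when such a stock is worth its cost, and the analysis in Sections 6–9.

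## 2. JOBS, RANKS AND WORK

A *job* is a Markov chain $x(0),x(1),\ldots$ on a countable set, with a random initial state. It makes one transition for each unit of processing, and is completed on reaching an absorbing state. Its state is observed. The processing time $S$ has finite mean from every state, and we assume $\rho=\lambda ES/k<1$. This covers known processing times, and arbitrary integer-valued distributions for which only the class and attained service are observed.

The *rank* of a state is the reciprocal of its DAI,

$$R(x)=\inf_{\tau\ge1}E_x\tau/P_x(S=\tau),$$

where $\tau\le S$ is a stopping time. Thus $1\le R(x)\le E_xS$.

For $y\ge1$, a *$y$-run* is a stretch of processing which continues until the job is completed or its rank exceeds $y$. Let $w_x(y)$ be the expected length of the run starting from $x$, and $q_x(y)$ the probability that it ends without completion. We call $w_x(y)$ the *$y$-work*. It is non-decreasing and right-continuous in $y$, and vanishes for $y<R(x)$.

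Suppose each unit of processing costs 1 and abandoning the job costs $y$. It is standard that the $y$-run is then optimal (see Dumitriu *et al.*, 2003; Scully *et al.*, 2020). The least cost $w_x+yq_x$ is concave in $y$, with derivative $q_x$ almost everywhere, and is at most $\min(y,E_xS)$. Hence $w_x(y)\le y$ and

$$M_x(y):=\int_y^\infty w_x(v)\frac{dv}{v^2}=\frac{w_x(y)}{y}+q_x(y)\le1. \tag{1}$$

Also $M_x(y)=1$ for $y\le R(x)$, and $yM_x(y)$ is non-decreasing. For a completed job $w=M=0$.

Let $x'$ be the state one step after $x$, and put

$$\chi_x(y)=1+Ew_{x'}(y)-w_x(y).$$

This is zero if $R(x)\le y$, and is $1+Ew_{x'}(y)$ otherwise. Idleness is treated as a state with $R=\infty$, $w=0$ and $\chi=1$.

By (1), $\int_y^\infty\chi_x(v)v^{-2}dv\le1/y$. So a unit of processing changes $M(y)$ by between $-1/y$ and 0 in expectation. Writing a non-decreasing $F\ge0$ as a mixture of step functions, we also obtain

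$$\int_u^{v}\chi_x(y)F(y)\frac{dy}{y^2}\le\int_u^v F(y)\frac{dy}{y^2}+\frac{F(v-)}{v}\le\int_u^\infty F(y)\frac{dy}{y^2}. \tag{2}$$

The remainder of a $y$-run always has mean at most $y$. Its length $\ell$ therefore satisfies

$$E(\ell-t)^+\le yP(\ell>t)\quad(t\ge0),\qquad E\ell^{p+1}\le(p+1)y\,E\ell^p\quad(p\ge1). \tag{3}$$

Finally, let $S_y$ be the initial $y$-run of an arriving job, and write

$$\alpha(y)=\lambda ES_y,\qquad\delta(y)=k-\alpha(y),\qquad\sigma^2(y)=\lambda ES_y^2.$$

The *spare capacity* $\delta(y)$ decreases to $\delta_\infty=k(1-\rho)>0$.

## 3. THE MAIN THEOREMS

The *pooled machine* supplies $k$ successive units in each slot, and may give each of them to any job. It can imitate any policy for $k$ machines. Let $N^*$ be the infimum of the mean number of jobs present, over all policies for the pooled machine running in a stationary regime. Let $N_t$ be the number present at the start of slot $t$.

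**The Pooling Theorem.** *There is an absolute constant $C$ with the following property. For every $k\ge2$, every job law as in Section 2 and every $\rho<1$, the $k$-machine policy of Section 5, started empty, satisfies*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}EN_t\le N^*+Ck(\log k)^2 .$$

On dividing by $\lambda$, the loss in mean flow-time for $\rho\ge\frac12$ is at most $2C(\log k)^2ES$. The ratio to the optimum tends to one whenever $N^*/\{k(\log k)^2\}\to\infty$, with no condition on second moments. A term of order $k$ cannot be avoided: with long geometric jobs at load $\frac12$, the $k$ machines hold at least $k/2$ jobs on average and the pooled machine about one.

**The Unbounded Loss Theorem.** *Let $k=2$. For every $n$ there is a system with $n$ classes of geometric jobs, and $\rho=1-2^{-n}$, in which the mean number present under the DAI policy exceeds that under the policy of Section 5 by at least $\frac1{24}\log n-C$, where $C$ is absolute.*

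The idea behind the first theorem is as follows. The DAI policy falls behind the pooled machine when short jobs run out and several machines come free together. A long job can use only one of them. Suppose that we devote one machine to a suitable long job, even while short jobs are waiting. The other $k-1$ machines can barely cope with the short jobs, and so are seldom free. The price is a backlog of short jobs. However, the longer the job, the more rarely it is reached, so the backlog can be allowed to grow with its rank at bounded total cost.

## 4. THE COST OF A DECISION

Number the units of a slot $h=1,\ldots,k$, and suppress the argument $y$. Let $\chi_h$ and $w_h$ refer to the state receiving unit $h$. Let $W_h$ be the total $y$-work present just before that unit, and put $W=W_1$ and $X=\sum\chi_h$. By (1), the number of jobs present is $\int_1^\infty Wy^{-2}dy$. Over one slot, given the state at its start,

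$$E\,\Delta W=EX-\delta. \tag{4}$$

Let $U$ be the sum, over unordered pairs of jobs, of the products of their $y$-works. Since $\chi_hw_h=0$, unit $h$ changes $U$ by $(\chi_h-1)W_h+w_h$ in expectation. The arrivals add $\alpha W_{k+1}+\frac12\alpha^2$ in expectation. Hence

$$E\,\Delta U=-\delta W+\sum_h E\{\chi_hW_h+w_h-(k-h)\chi_h\}+\tfrac12k(k-1)+\alpha(EX-k)+\tfrac12\alpha^2. \tag{5}$$

Define the finite quantity

$$N_0=\int_1^\infty\Big\{\lambda E\sum_{t<S}w_{x(t)}(y)+\tfrac12k(k-1)-\tfrac12\alpha^2\Big\}\frac{dy}{y^2\delta}.$$

**Lemma 1.** *In a stationary regime with $EN<\infty$, for the pooled machine or for $k$ machines,*

$$EN\ge N_0-k+\int_1^\infty\sum_hE(\chi_hW_h)\frac{dy}{y^2\delta}.$$

*In particular $N^*\ge N_0-k$.*

*Proof.* The increments of $W$ and $U$ are integrable, and so have mean zero. Thus $EX=\delta$ and $\sum(k-h)E\chi_h\le k\delta$. All but $o(T)$ of the jobs arriving in $T$ slots are completed in them, so $\sum Ew_h=\lambda E\sum_{t<S}w_{x(t)}$. Substitute in (5), divide by $y^2\delta$ and integrate. ∎

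Our policy has the following form. In each slot machine 1 may be *reserved* for a chosen job, or for idleness. The other machines are *free*, and take the remaining jobs in increasing order of rank. The *cost* of reserving the machine for $x$ is

$$c(x)=\int_1^\infty\chi_x(y)W(y)\frac{dy}{y^2\delta(y)}.$$

Only jobs of rank less than $R(x)$ contribute to it. Write $c$ for the cost actually incurred, which is zero if no machine is reserved.

Let $Y(y)$ be the sum of $\chi_h(y)$ over the free machines, and call a slot *slack at $y$* if $Y(y)>0$. In such a slot every job of rank at most $y$ is processed, so there are at most $k$ of them. Let $\tilde W(y)$ be the sum of $Ew_{x'}(y)$ over the jobs processed. Since $w_x\le1+Ew_{x'}$, the free machines contribute at most $Y(k+\tilde W)$ to $\sum E\chi_hW_h$. So (5) gives

$$E\,\Delta U\le-\delta W+\chi_1W\,1\{\text{reserved}\}+\Xi,\qquad\int_1^\infty\Xi\,\frac{dy}{y^2}\le5k^2, \tag{6}$$

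where $\Xi=Y(k+\tilde W)+\sum w_h+kX+k^2$, and the bound on its integral follows from (1) and (2).

We use $\langle\cdot\rangle$ for the upper limit of the time average of an expectation, starting from the empty system.

**Lemma 2.** *For a policy of this form with $c$ bounded, $\langle X(y)\rangle=\delta(y)$ and*

$$\langle N\rangle\le N_0+k+\langle c\rangle+\Big\langle\int_1^\infty Y\tilde W\frac{dy}{y^2\delta}\Big\rangle. \tag{7}$$

*Proof.* By (6), the non-negative quantity $\int U\,dy/(y^2\delta)$ has drift at most $-N+c+5k^2/\delta_\infty$. Hence $\langle N\rangle<\infty$. As $N$ falls by at most $k$ in a slot, $EN_T=o(T)$.

By (4), the average of $EX(y)$ over $T$ slots is $\delta(y)+EW(y)/T$, with $W$ evaluated at time $T$. The integral of this error against $dy/y^2$ is $EN_T/T$, so it may be neglected here and below. Now average (5). Use $U\ge0$, and note that the average of $\sum Ew_h$ is at most $\lambda E\sum_{t<S}w_{x(t)}$. The term $kY$ contributes at most $\int_1^\infty ky^{-2}dy=k$. ∎

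## 5. THE POLICY

Put $\gamma=1/1000$, $i_0=\lceil\log_22k\rceil$ and $i_1=\lceil C_0\log k\rceil$. The absolute constant $C_0$ is taken so large that $(ki)^{40}\le2^{\gamma i}$ for $i\ge i_1$, and that the finitely many similar comparisons made below are valid. The sign $\lesssim$ means inequality up to an absolute constant.

*Cells.* Let $z_0=1$, and let $z_{i+1}$ be the least $y\ge2z_i$ with $\delta(y)\le\frac12\delta(z_i)$, or $\infty$ if there is none. Cell $i$ is $[z_i,z_{i+1})$, and there are finitely many cells. A cell is *short* if $z_{i+1}=2z_i$ and *long* otherwise. On a long cell $\delta>\frac12\delta(z_i)$. Define

$$p_i(x)=\int_{z_i}^{z_{i+1}}\frac{\chi_x(y)}{y\,\delta(y)}dy\quad\text{(short)},\qquad p_i(x)=\frac{2\cdot1\{R(x)>z_i\}}{\delta(z_i)}\quad\text{(long)}.$$

Write $M_{\mathcal J}$ for the sum of $M$ over a set $\mathcal J$ of jobs. By (1) and (2),

$$\text{the part of }c(x)\text{ due to }\mathcal J\text{ in cell }i\text{ is at most }M_{\mathcal J}(z_i)\,p_i(x). \tag{8}$$

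If $x_h$ is the state on machine $h$, then $\langle X\rangle=\delta$ gives

$$\Big\langle\sum_hp_i(x_h)\Big\rangle\le2. \tag{9}$$

If there is no cell $i_1$, the policy never reserves a machine. Suppose from now on that there is one.

*Bands.* Divide cell $i$ at the points $u_0=z_i,u_1,\ldots$, where $u_{n+1}$ is the least $y$ with $\delta(y)\le\frac12\delta(u_n)$. The pieces are *bands*. A long cell is a single band. The band starting at $u_n$ has *order* $s=i+n$, and

$$\delta(u_n)\le2^{-(s-l)}\delta(z_l)\qquad(l\le i). \tag{10}$$

Put $Q=Q_s=2^{\gamma s}$. Let $r_s$ be the least $y\ge1$ with $\delta(y)\le1+1/Q_s$, and $r$ the least with $\delta(y)\le\frac12$. Then $r_s\le r$, and $z_i\ge2^{i-i_0}r$ for $i\ge i_0$.

A band in a cell $i\ge i_1$ is *regular* if $z_i\ge Q_s^{20}r_s$. This always holds when $n\le i$. Such a cell is *steep* if it contains a band which is not regular. In that case let $y_i^*$ be the left end of the first such band, and $Q_i^*$ its value of $Q$. Since $n>s/2$ for this band,

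$$\delta(y_i^*)\le (Q_i^*)^{-500}\delta(z_i). \tag{11}$$

*Small and large jobs.* Put $\Psi(x)=\sum_{l\ge i_1}(z_l/r)^{3/4}M_x(z_l)$. A job is *small* if $\Psi(x)\le w_x(r)/r$, and *large* otherwise. A small job has rank at most $r$, and

$$M_x(z_l)\le(r/z_l)^{3/4}\,w_x(r)/r\qquad(l\ge i_1). \tag{12}$$

*Allowance and credit.* For $i\ge i_1$ put

$$\eta_i=\frac1{ki^2},\qquad K_i=\frac{8k}{\eta_i},\qquad J_i=\Big\lfloor\frac{\gamma i}{40\log_2ki}\Big\rfloor .$$

For $l\ge0$ let $g_l$ be the maximum of $\lfloor k/J_i\rfloor$ over integers $i\ge\max(l,i_1)$. The *allowance* of $x$ is

$$a(x)=\sum_l\{g_l+(l+1)^{-2}\}\,p_l(x).$$

The *credit* of a job is

$$b(x)=\sum\frac{M_x(u)}{K_i\,s^3\,\delta(u)}\;1\{W(u)\le K_iu,\ M_x(u)\ge2^{-\gamma i}\}.$$

Here the sum is over regular bands, with left end $u$, cell $i$ and order $s$. By (12), a job with positive credit is large. Finally, summing over steep cells, put

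$$H=\sum_i\frac{(Q_i^*)^{220}}{\delta(z_i)}\,1\{W(y_i^*)\le(Q_i^*)^{150}y_i^*\}.$$

In each slot the policy uses the first of the following rules which applies.

1. If some job has $b(x)>0$ and $c(x)\le a(x)+b(x)$, reserve machine 1 for such a job of greatest credit.
2. Let $x$ be the large job of least rank, or idleness if there is no large job. If $H>0$ and $c(x)\le a(x)+H$, reserve machine 1 for $x$.
3. Reserve no machine.

The cost $c$ is bounded, so Lemma 2 applies.

## 6. THE COST OF THE RESERVED MACHINE

We repeatedly cover the slots of some kind by disjoint *episodes* of bounded length. Each episode starts at the first such slot not yet covered. An inequality between conditional expected totals over an episode then gives the same inequality between long-run averages.

**Lemma 3.** *Let $v\ge z_{i_1}$ and $K\ge1$. If $W(v)\le Kv$ at the start of $T\ge1024K^2v^2/\sigma^2(v)$ consecutive slots, then over these slots*

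$$E\sum X(v)\ge Kv+\tfrac12\delta(v)T. \tag{13}$$

*Moreover $\sigma^2(v)\ge r/(16k)$, and*

$$\Big\langle1\{W(v)\le Kv\}\sum_{\text{jobs processed}}M_x(v)\Big\rangle\lesssim K\delta(v),\qquad\langle1\{W(v)\le Kv\}\rangle\lesssim\frac{kKv}r\,\delta(v). \tag{14}$$

*Proof.* Let $A$ be the total length of the initial $v$-runs of the jobs arriving during these slots. Consider the machine-slots not spent on those runs. Each is idle, or is spent at rank above $v$, or on a run in progress at the start, or on a run begun by a step from rank above $v$. Their expected number is therefore at most $Kv+E\sum X$. Their actual number is at least $(kT-A)^+$.

Now $A$ is compound Poisson, with mean $\alpha T$ and variance $\sigma^2T$. By (3) its fourth central moment is at most $15(\sigma^2T)^2$. Hölder's inequality gives $E(EA-A)^+\ge\frac18\sigma\sqrt T$. Thus $E(kT-A)^+\ge\frac12\delta T+2Kv$, which proves (13).

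Let $S'$ be the processing a job receives before it is completed or its rank is at least $r$. Then $\lambda E(S_v-S')\ge\frac14$. Also $\lambda P(S'<S)\le k/r$, because the mean remaining time is at least the rank. The Cauchy–Schwarz inequality gives $\sigma^2(v)\ge r/(16k)$.

For (14) use episodes of the least permitted length, so that $\sigma^2T\lesssim K^2v^2$. The second bound follows at once from (13). For the first, (1) shows that the expected sum of $M(v)$ along an initial $v$-run is at most

$$ES_v^2/v+E(S_v;S_v<S)\le2ES_v^2/v+vP(S_v<S).$$

Here $\lambda vP(S_v<S)\le\lambda E(S-S_v)\le\delta(v)$. The other machine-slots contribute at most one each. The expected total for an episode is therefore at most

$$2\sigma^2T/v+\delta T+Kv+E\sum X\lesssim K\,E\sum X.\qquad∎$$

Write $b$ for the credit of the job chosen by rule 1, and put $b=0$ if that rule does not apply. By (14),

$$\langle b\rangle\lesssim\sum_{i\ge i_1}\sum_{n\ge0}(i+n)^{-3}\lesssim1. \tag{15}$$

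In a steep cell $y_i^*/r\le2(Q_i^*)^{20}$. So by (11) and (14) its term in $H$ has average $\lesssim k(Q_i^*)^{220+150+20-500}$, and $\langle H\rangle\lesssim1$.

Finally, $g_l\lesssim k\log(kl')/l'$, where $l'=\max(l,i_1)$, and $g_l=0$ once $l$ exceeds a constant multiple of $k\log k$. Hence $\sum g_l\lesssim k(\log k)^2$. With (9) this gives

$$\langle c\rangle\lesssim k(\log k)^2. \tag{16}$$

It remains to bound the last term of (7). For this we follow the system forwards from a slot which is slack at some level $u$, and which we number 0. Call the jobs processed in that slot *front* jobs, the others then present *back* jobs, and later arrivals *new* jobs.

There are at most $k$ front jobs. Back jobs start with $M(u)=1$. Let $\Lambda_t$ be the sum of $1-M(u)$ over the back jobs, including those completed. From Section 2, at time $t$,

$$E\Lambda_t\le kt/u,\qquad EM_{\rm new}(v)\le kt/v,\qquad W_{\rm back}(v)\le2v\Lambda_t\quad(v\le u/2). \tag{17}$$

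The last inequality holds because $1-M_x(u)\ge w_x(v)(1/v-1/u)$.

**Lemma 4.** *If $u\ge2r_s$ and $T\ge r_s$, the expected number of new jobs present, averaged over the first $T$ slots, is $\lesssim Q_s(k^2+kT/r_s)$.*

*Proof.* Put $V=\int_1^{r_s}Uy^{-2}dy$ and $N'=\int_1^{r_s}Wy^{-2}dy$. On this range $\delta>1+1/Q_s$. By (2) and (6),

$$E\,\Delta V\le-N'/Q_s+W(r_s)/r_s+5k^2.$$

Initially $V\le k^2r_s$. By (17), $EW(r_s)/r_s\lesssim k+kT/r_s$ throughout. Summing over the slots bounds the average of $EN'$. The number of new jobs is at most $N'+M_{\rm new}(r_s)$. ∎

## 7. REGULAR BANDS

Fix a regular band $[u,u')$ in a cell $i\ge2i_1$, of order $s=i+n$. Drop the suffixes from $Q$, $\eta$, $K$ and $J$. Define

$$m(x)=\int_u^{u'}w_x(y)\frac{dy}{y^2}+\frac{w_x(u'-)}{u'}\le M_x(u).$$

A unit of processing reduces $m$ by at most $1/u$ in expectation. Call a slot *dangerous* if it is slack at $u$ and some job processed in it has $Em(x')\ge\eta$.

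**Lemma 5.** *The long-run proportion of dangerous slots is $\lesssim\eta^{-1}Q^{-1/2}\delta(u)$.*

*Proof.* Start an episode at a dangerous slot, and let $\xi$ be a job which makes it dangerous. Put $\tau=\lceil Q^4r_s\rceil$, so that $\tau\le2Q^{-16}z_i$. The episode consists of the slots $t<D$, where $D$ is the first $t\ge1$ at which $t=\tau$, or $m(\xi)<\eta/2$, or $W(u)>Ku$.

*(i) The episode has a fair chance of lasting.* Optional stopping gives

$$\eta-\tau/u\le Em(\xi_D)\le\tfrac12\eta+P(D=\tau)+P\{W(u)>Ku\text{ at time }D\}.$$

By (4) the last probability is at most $\{ku+E\sum X(u)\}/(Ku)$, the sum being over the episode. Since $\tau/u\le\eta/4$,

$$\tfrac18\eta\tau\le ED+E\sum X(u). \tag{18}$$

*(ii) Most slots are good.* Define the *weight* of a job by

$$G(x)=\sum_{l<i}\frac{M_x(z_l)}{\delta(z_l)}+\frac{M_x(u)}{\delta(u)}.$$

Call a slot $t\ge1$ of the episode *good* if

- $\Lambda_t\le\frac12$;
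- the new jobs have total weight at most $Q^{-2}/\delta(u)$;
- no new job has $M(z_l)\ge2^{-\gamma l}$ for any $l\ge i$.

The other slots of the episode are *bad*.

By (17), the first and third conditions fail with probability $\lesssim kQ^{-15}$ in each slot. For the second, the average of $EM_{\rm new}(z_l)$ over $\tau$ slots is $\lesssim Q^62^{i_0-l}$. This follows from (17) when $l\ge i_0$ and from Lemma 4 when $l<i_0$. By (10), the average expected weight of the new jobs is then

$$\lesssim(iQ^62^{i_0-s}+kQ^{-16})/\delta(u)\lesssim Q^{-4}/\delta(u).$$

Markov's inequality shows that the expected number of bad slots is $\lesssim\tau Q^{-2}$.

*(iii) In a good slot, rule 1 chooses a job which is not new, and $b\ge Q^{-1/2}/\delta(u)$.*

We first bound costs by weights. Suppose $R(x)<u'$. By (2), a set $\mathcal J$ of jobs contributes to $c(x)$ at most

- $2M_{\mathcal J}(z_l)/\delta(z_l)$ in a long cell $l<i$;
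- $2M_{\mathcal J}(z_{l+1})/\delta(z_{l+1})$ in a short cell $l<i$;
- $2M_{\mathcal J}(z_i)/\delta(u)$ in cell $i$.

We have used the monotonicity of $yM(y)$, which also gives $M(z_i)\le2M(u)$. So $\mathcal J$ contributes at most eight times its total weight.

Put $P=(ki)^{10}$ and $\theta_j=\frac12\eta P^{-j}/\delta(u)$. Note that $P^J\le2^{\gamma i/4}$. The job $\xi$ and all back jobs have weight at least $\theta_0$. For some $j$ with $1\le j\le J$, at most $\lfloor k/J\rfloor$ front jobs have weights in $[\theta_j,\theta_{j-1})$. Among the jobs which are not new and have weight at least $\theta_{j-1}$, let $x$ have least rank. Then $R(x)\le R(\xi)<u'$.

Let the largest term of $G(x)$ be at the level $v$, in cell $l$. It is at least $\theta_{j-1}/(i+1)$, so (10) gives $M_x(v)\ge2^{i-l-\gamma i/2}$. It follows that $l\ge i/2\ge i_1$ and $M_x(v)\ge2^{-\gamma l}$.

We also have $W(v)\le K_lv$. If $v=u$ this holds because the episode has not ended. Otherwise $v=z_l\le u/2$. The second condition for a good slot gives $M_{\rm new}(v)\le M_x(v)\le1$, and so $W(v)\le(k+2)v$ by (17).

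Thus the regular band starting at $v$ gives credit to $x$, and

$$b(x)\ge\frac{\theta_{j-1}}{(i+1)Ks^3}\ge\frac{Q^{-1/2}}{\delta(u)}. \tag{19}$$

The jobs of smaller rank than $x$ are of three kinds.

- *New jobs* contribute at most $8Q^{-2}/\delta(u)\le\frac12b(x)$ to $c(x)$.
- *Front jobs with weights in $[\theta_j,\theta_{j-1})$* contribute at most $\sum g_lp_l(x)$, by (8).
- *Front jobs with weights below $\theta_j$* contribute at most $8k\theta_{j-1}/P$. If $n\le i$ this is at most $\frac12b(x)$, by (19). If $n>i$ we estimate differently. In cell $i$ they contribute at most $2kP^{-1}p_i(x)\le(i+1)^{-2}p_i(x)$. Below $z_i$ they contribute at most $k/\delta(z_i)\le kQ^{-500}/\delta(u)\le\frac12b(x)$.

Hence $c(x)\le a(x)+b(x)$, and rule 1 chooses a job whose credit is at least $b(x)$.

A new job receives no credit from cells $l\ge i$. In each band of an earlier cell its value of $M/\delta$ is at most four times its weight, and the coefficients $1/(K_ls^3)$ sum to less than one. Its credit is thus at most $4Q^{-2}/\delta(u)$, and it is not chosen.

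*(iv) Few slots are slack.* Let $A_t$ be the total length of the initial $r_s$-runs of the new jobs which arrive before slot $t$. Let $\ell^*$ be the longest of the runs counted in $A_\tau$. At most $k-1$ machines work on these runs in a good slot, and at most $k-2$ if the slot is also slack at $u$.

At the last slack slot $t$ of the episode, at most $k$ of these runs are unfinished. The number of slack slots is therefore at most

$$1+\max_{t\le\tau}\{(k-1)t-A_t\}+k\ell^*+2\times(\text{number of bad slots}).$$

Now $\alpha(r_s)\ge k-1-1/Q$, and $\sigma^2(r_s)\le2kr_s$ by (3). By Doob's inequality the maximum has mean at most $\tau/Q+2(2kr_s\tau)^{1/2}$. Also $E\ell^*\le(2kr_s\tau)^{1/2}$. So the expected number of slack slots is $\lesssim\tau/Q$.

By (18) and step (ii),

$$\eta\tau\lesssim E(\text{number of good slots})+E\sum X(u).$$

By step (iii) and (15), the long-run proportion of good slots is $\lesssim Q^{1/2}\delta(u)$. Also $\langle X(u)\rangle=\delta(u)$. Every dangerous slot is a slack slot of some episode, and the lemma follows. ∎

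## 8. STEEP CELLS

A steep cell may contain too many bands for Lemma 5 to be summed over them. Rule 2 deals with this case by making slack slots very unlikely over long periods.

Fix a steep cell $i$. Write $z=z_i$, $y^*=y_i^*$, $Q=Q_i^*$ and $Z=z/r$, and let $s$ be the order of the band at $y^*$. Then

$$2^{i-i_0}\le Z\le z/r_s<Q^{20}.$$

**Lemma 6.** *For $y^*\le y<2z$ we have $\langle Y(y)\rangle\lesssim kZ^{-1/2}\delta(y)$.*

*Proof.* We need two preliminary facts. The first is that, over any $T$ slots starting at a stopping time,

$$E\sum Y(y)\le3kT+4ky. \tag{20}$$

Indeed, $Y(y)$ is at most $k$ plus the expected lengths of the $y$-runs begun in that slot by steps from rank above $y$ on free machines. By (3), truncating such a run at $2y$ reduces its mean by at most half. After the last slack slot at most $k$ of these runs are unfinished. Their truncated lengths therefore total at most $kT+2ky$, which gives (20).

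The second fact concerns the processing $S^\circ$ which a job receives before it is completed or first becomes large. Since $\Psi$ is a supermartingale,

$$\lambda E(S_r-S^\circ)\le\lambda rE\Psi(x(0))\le k\sum_{l\ge i_1}(r/z_l)^{1/4}\le\tfrac14.$$

Thus $\lambda ES^\circ\ge k-\frac34$.

Start an episode of length $T=\lceil Z^3z\rceil$ at a slot which is slack at $y$. Lemma 3, with $K=Z^{1/2}$, gives

$$E\sum X(y)\ge Z^{1/2}y. \tag{21}$$

Put $\tau=\lceil Z^{1/2}r\rceil$, and let $W^\circ$ be the total $r$-work of the small jobs.

*(i) When the machine is reserved.* Suppose that in some slot

$$W^\circ\le8k\tau,\qquad W(y)\le Q^{150}z,\qquad\text{and there are at most }Q^{220}\text{ small jobs}. \tag{22}$$

Then $H\ge Q^{220}/\delta(z)$. Only small jobs contribute to the cost of the action proposed by rule 2. Below $z$ they contribute at most $Q^{220}/\delta(z)$. In each cell $l\ge i$, (12) shows that their total $M(z_l)$ is at most $16k(r/z_l)^{1/4}\le(l+1)^{-2}$, so by (8) the allowance covers them.

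Hence rule 1 or rule 2 applies. In either case at most $k-1$ small jobs are processed.

By (4) and optional stopping, the probability that the second condition in (22) ever fails during the episode is at most

$$\varepsilon=\{ky+E\textstyle\sum X(y)\}/(Q^{150}z).$$

A small back job has $M(y)\le\frac12$. So by (17) and Lemma 4, the expected number of small jobs, averaged over the episode, is $\lesssim Q^{82}$. The probability that the third condition fails in more than $\tau/16$ slots is therefore $\lesssim(T/\tau)Q^{-138}\lesssim Z^{-3}$. Call these two events *exceptional*.

*(ii) No slack slots after time $\tau$.* Put $L=16kr$. By (3), truncating at $L$ reduces the mean of an $r$-run, or of $S^\circ$, by a fraction at most $1/(16k)$. We use the standard lower-tail bound $\exp\{-x^2/(2L\mu)\}$ for a deviation $x$ in a sum of independent terms in $[0,L]$ with total mean $\mu$. It holds also for compound Poisson sums.

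Take times $g\ge\tau$, starting at $\tau$ and spaced $\lfloor\tau/(64k)\rfloor$ apart. For each, consider the $\tau$ slots before $g$.

Suppose first that $W^\circ$ exceeds $8k\tau$ in one of them. At the first such slot, mark the next $L$ units of the $r$-run of each small job, or the whole run if it is shorter. Except with probability $\exp\{-c'\tau/(k^2r)\}$, where $c'>0$ is absolute, at least $3k\tau$ units are marked. At least $2k\tau$ of them remain at time $g$.

Otherwise, mark the first $\min(S^\circ,L)$ units of each job arriving in those slots. Their expected number is at least $(k-\frac{13}{16})\tau$. Except with a probability of the same form, their number is at least $(k-\frac{14}{16})\tau$. If no exceptional event occurs, at most $(k-1)\tau+\tau/16$ of them are processed before $g$.

In both cases at least $\tau/16$ marked units remain at time $g$. More than $kL$ therefore remain until the next of the chosen times. They belong to jobs of rank at most $r$, with at most $L$ to a job, so none of the intervening slots is slack at $y$.

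There are $\lesssim kZ^{7/2}$ times $g$, and $\tau/r\ge Z^{1/2}$. It follows that the episode contains a slack slot at or after time $\tau$ with probability $\lesssim Z^{-3}+\varepsilon$.

*(iii) Conclusion.* Apply (20) to the first $\tau$ slots, and again from the first later slack slot. With (21) this gives

$$E\sum Y(y)\lesssim kz+kT(Z^{-3}+\varepsilon)\lesssim kZ^{-1/2}E\sum X(y).$$

Since $\langle X(y)\rangle=\delta(y)$, the lemma follows. ∎

## 9. PROOFS OF THE MAIN THEOREMS

*Proof of the Pooling Theorem.* We divide the last term of (7) into four parts. Recall that $\tilde W(y)\le ky$ and $\int_1^\infty\tilde Wy^{-2}dy\le k$.

1. *Cells $i<2i_1$.* By the argument for (8), together with (9), each contributes at most $2k$. The total is $\lesssim k\log k$.
2. *Regular bands in later cells, in slots which are not dangerous for the band.* Either $Y$ vanishes on the band, or the values of $Em(x')$ sum to at most $k\eta_i$. In a short cell the latter implies $\tilde W(y)\le k\eta_iy$ on the band. In a long cell we use the first inequality of (2). By (9), cell $i$ contributes at most $2k\eta_i=2/i^2$.
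3. *Regular bands in dangerous slots.* By (2), one such slot contributes at most $2k^2/\delta(u)$. By Lemma 5 the band contributes $\lesssim k^2\eta_i^{-1}Q_s^{-1/2}\le2^{-\gamma(i+n)/4}$. This is summable over $i$ and $n$.
4. *The ranges $[y_i^*,2z_i)$ in steep cells.* By Lemma 6 each contributes $\lesssim k^22^{-(i-i_0)/2}$. The sum over $i\ge2i_1$ is bounded.

With (7) and (16) we obtain

$$\langle N\rangle\le N_0+Ck(\log k)^2. \tag{23}$$

If there is no cell $i_1$, then $c=0$ and only the first part is present. Lemma 1 completes the proof. ∎

*Proof of the Unbounded Loss Theorem.* Let class $j$ have geometric processing times with mean $\mu_j$, where $\mu_1\ge2$ and $\mu_{j+1}\ge2\mu_j$. Let its arrival rate be $\delta_j/\mu_j$, where $\delta_j=2^{1-j}$. Its rank is $\mu_j$, and $\delta(y)=\delta_j$ on $[\mu_j,\mu_{j+1})$, with $\mu_{n+1}=\infty$.

The DAI policy gives priority to the lower classes. By (6) it is positive recurrent, and its mean number of jobs is bounded independently of the $\mu_j$.

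Let $P_j$ and $P_j'$ be the stationary probabilities that classes $1,\ldots,j$ together contain no job and exactly one job. Let $e_j$ be the probability that they contain exactly one job and that it is of class $j$. Balancing work gives $2P_j+P_j'=\delta_j$. In the event defining $e_j$, the second machine has $\chi_2=1$ and $EW_2=\mu_j-1$ on $[\mu_j,\mu_{j+1})$. Lemma 1 therefore gives

$$EN\ge N_0-2+\tfrac14\sum_je_j/\delta_j. \tag{24}$$

Fix $\mu_1,\ldots,\mu_{j-1}$ and let $\mu_j\to\infty$. The stationary laws of the first $j$ classes are tight. In any limit law, the part on which class $j$ has a given size is invariant for the chain of the lower classes, which is autonomous. So the limit is a product law. Write $\pi$ for its class $j$ factor.

Multiply by $\mu_j$ the balance equation for crossings between zero and positive numbers of class $j$ jobs. In the limit this gives $\pi_0\delta_j=\pi_1\phi$, where $\phi$ is the probability that the lower classes leave at least one machine unused. They leave $2\delta_j$ machines unused on average, so $\delta_j\le\phi\le2\delta_j$. Hence $\frac12\le\pi_1/\pi_0\le1$. In the limit also

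$$\frac{e_j}{P_j}=\frac{\pi_1}{\pi_0},\qquad\frac{P_j'}{P_j}=\frac{P_{j-1}'}{P_{j-1}}+\frac{\pi_1}{\pi_0},$$

where $P_0=1$ and $P_0'=0$.

We may thus choose $\mu_1,\mu_2,\ldots$ in turn so that $e_j\ge P_j/3$ and $P_j'/P_j\le2j$. Then $e_j/\delta_j\ge1/\{6(j+1)\}$. Comparing (24) with (23) proves the theorem. ∎

## 10. POSSIBLE FURTHER DEVELOPMENTS

(i) The constant $C$ which our argument gives is very large, and the policy departs from the DAI policy only at extreme loads. The result settles the order of the loss as a function of the load. It does not recommend these particular thresholds for practice.

(ii) We do not know whether the factor $(\log k)^2$ can be removed. Its only source is the sum $\sum g_l$, which arises from the counting argument in step (iii) of Lemma 5.

(iii) The theorems are proved in discrete time and for equal holding costs. The bound does not depend on the length of a slot, but we have not carried out the passage to continuous time.
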